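# Error exponents of the robustified Gaussian quasi-BIC for volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the robustified Gaussian quasi-BICs of Eguchi and Masuda reject a misspecified volatility model. The error probability is $\exp\{-(C+o(1))n^{1/(k+1)}\}$, where $k$ is an order of contact between the model and the true volatility. The constant $C$ is explicit in terms of the least ground state energy of $-d^2/du^2+P(u)^2$ over monic polynomials $P$ of degree $k$. Finite-activity jumps of the covariate can raise $k$, although they do not affect consistency. For an exogenous covariate, the criteria attain the minimax exponent when the tuning parameter satisfies $1/\log n\ll\lambda_n\ll1$. When $\lambda_n\ll1/\log n$, even the order of the exponent can be lost.

## 1. Introduction

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfying the usual conditions. Consider real-valued processes
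$$
Y_t=y_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(X_{s-})\,dw_s+J_t,\qquad
X_t=x_0+\int_0^t\mu'_s\,ds+\int_0^ta(X_{s-})\,dw'_s+J'_t
$$
with the following ingredients:

- $\mu$ and $\mu'$ are bounded and progressively measurable;
- $\sigma>0$, and $a$ is bounded and Lipschitz with $\inf a>0$;
- $(w,w',J,J')$ is an $(\mathcal F_t)$-Lévy process;
- $w$ and $w'$ are standard Wiener processes with any correlation in $[-1,1]$;
- $(J,J')$ is compound Poisson with finite Lévy measure $\Pi$, possibly zero.

The case $X=Y$ is included. The data are $(X_{t_j},Y_{t_j})_{j=0}^n$, where $t_j=jh$ and $h=T/n$.

Eguchi and Masuda [8] introduced two jump-robust criteria, dpGQBIC and HGQBIC, for choosing among parametric models for $\sigma$. They proved that the probability of preferring a misspecified model tends to zero. We ask how fast it does so, and whether this speed is itself robust to jumps.

The answer reflects the lack of ergodicity. Suppose a wrong volatility touches the true one to order $k$ at some point. The covariate can stay within distance $\varepsilon$ of that point at a cost of order $\varepsilon^{-2}$ in log-probability. The returns can then imitate the wrong model at a cost of order $n\varepsilon^{2k}$. Balancing the two costs suggests the speed $n^{1/(k+1)}$.

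We prove this and identify the constant. For a continuous covariate, $k$ is determined at $x_0$. A single jump, however, can take $X$ to the point of highest contact. For trigonometric models with $p$ parameters, this typically lowers the speed from $n^{1/(p+1)}$ to $n^{1/(p+2)}$.

Related work falls into three groups. Error exponents for testing go back to Chernoff [3]. For order selection they were studied by Gassiat and Boucheron [10], Chambaz [2], and recently Fuh and Pang [9]. These works concern independent or ergodic data, and the speed is $n$.

For volatility on a fixed interval, consistency of quasi-BICs is shown in [6, 8], and the robustified estimators are analysed in [7]. The strongest tail estimates we know in this setting are the polynomial-type large deviation inequalities of Uchida and Yoshida [14] and, with jumps, of Inatsugu and Yoshida [12]. The importance of the lower tail of the random information is recognized in [14]. Those inequalities give decay of every polynomial order, but do not identify an exponential scale or give a matching lower bound.

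Finally, the link between confinement and principal eigenvalues is that of Donsker and Varadhan [5]. For $k=2$, our eigenvalue problem is the one Montgomery [13] found for vanishing magnetic fields; see also [11].

Section 2 fixes notation and recalls the criteria. Section 3 states the results, and Section 4 works out examples. The proofs are in Section 5, with a spectral lemma deferred to Appendix A.

## 2. Preliminaries

### 2.1. Basic notation and setup

The constants $c,C>0$ may change from line to line and do not depend on $n$, $j$ or the parameters. We write $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, $y_j=h^{-1/2}\Delta_jY$ for $j\ge1$, and $\mathbb E^{j-1}=\mathbb E[\,\cdot\mid\mathcal F_{t_{j-1}}]$.

Put $v=\log\sigma^2$. We compare two models for $v$,
$$\mathcal M_m=\{v_m(\cdot,\theta):\theta\in\bar\Theta_m\},\qquad m=1,2,$$
where $\Theta_m\subset\mathbb R^{p_m}$ is a bounded convex domain. Except in Theorem 3.4, $v\in\mathcal M_1$ and $v\notin\mathcal M_2$.

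**Assumption 2.1.** Each $v_m$ is smooth and bounded on $\mathbb R\times\bar\Theta_m$, and each of its derivatives is bounded.

### 2.2. Robustified Gaussian quasi-BIC

For a log-variance $l$, put $q=y^2e^{-l}$. Let $\rho(y,l)$ be either of
$$
(2\pi)^{-\lambda/2}e^{-\lambda l/2}\Big\{\frac{e^{-\lambda q/2}}{\lambda}-(1+\lambda)^{-3/2}\Big\},\qquad
\frac{(2\pi)^{-\lambda/2}}{\lambda}\,e^{-\lambda l/(2+2\lambda)}e^{-\lambda q/2}.
$$
Define
$$
\mathbb H_n(g)=\sum_{j=1}^n\rho\big(y_j,g(X_{t_{j-1}})\big),\qquad
\mathrm{IC}_n^{(m)}=-2\max_{g\in\mathcal M_m}\mathbb H_n(g)+p_m\log n .
$$
The first choice of $\rho$ gives the dpGQBIC and the second the HGQBIC. All our results hold for both. The following is the tuning condition of [8] for compound Poisson jumps.

**Assumption 2.2.** $\lambda=\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$.

Write $\partial=\partial_l$ and $\rho_0=-(l+q)/2$. Up to a factor $1+O(\lambda)$ not depending on $y$, the function $2\partial\rho$ equals, in the two cases,
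$$(q-1)e^{-\lambda q/2}+\lambda(1+\lambda)^{-3/2},\qquad \{q-(1+\lambda)^{-1}\}e^{-\lambda q/2}.$$
Direct calculation gives, for bounded $l$ and $z\sim N(0,1)$,
$$|\partial^i\rho|\le C\min(1+y^2,\lambda^{-1})\quad(i=1,2,3),\qquad|\partial_y\partial\rho|\le C|y|,\tag{2.1}$$
$$-C\le\partial\rho\le C+(1+C\lambda)q/2,\qquad|\partial^i(\rho-\rho_0)|\le C\lambda(1+y^4)\quad(i=1,2),\tag{2.2}$$
$$\mathbb E\,\partial\rho(e^{l/2}z,l)=0.\tag{2.3}$$

## 3. Error exponents

### 3.1. Order of contact

Put $\Theta=\Theta_2$ and $\delta(x,\theta)=v_2(x,\theta)-v(x)$.

**Assumption 3.1.** One of the following holds.

- **(C)** $J'=0$. In this case set $D=\{x_0\}$.
- **(J)** The Lévy measure of $J'$ dominates a measure with a positive continuous density on $\mathbb R$. Moreover, either $a,v_1,v_2$ have a common period in $x$, or $\liminf_{|x|\to\infty}\inf_\theta|\delta(x,\theta)|>0$. In this case set $D=\mathbb R$.

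Let $\operatorname{ord}(x,\theta)=\inf\{i\ge0:\partial_x^i\delta(x,\theta)\ne0\}$, and define
$$
k=\sup_{D\times\bar\Theta}\operatorname{ord},\qquad
\gamma=\min\Big\{\frac{a(x)^k|\partial_x^k\delta(x,\theta)|}{k!}:(x,\theta)\in D\times\bar\Theta,\ \operatorname{ord}(x,\theta)=k\Big\}.
$$
If $1\le k<\infty$, the minimum exists and is positive by compactness.

**Assumption 3.2.** We have $1\le k<\infty$, and some minimizer $(x^*,\theta^*)$ has the following property. For every small $\zeta\in\mathbb R^{k-1}$ there is $\theta\in\bar\Theta$ with $|\theta-\theta^*|\le C|\zeta|$ and $(\partial_x^i\delta(x^*,\theta))_{i=0}^{k-2}=\zeta$.

The last condition is void for $k=1$. It holds if $\theta^*$ is an interior point and the gradients $\partial_\theta\partial_x^i\delta(x^*,\theta^*)$, $0\le i\le k-2$, are linearly independent.

Define
$$
\Lambda_k=\inf\Big\{\int(f'^2+P^2f^2)\,du:\ f\in C_c^\infty(\mathbb R),\ \int f^2du=1,\ P\text{ real and monic of degree }k\Big\}.
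$$
This is positive. Indeed, $\{|P|\le1\}$ has length at most $2k$ and $\|f\|_\infty^2\le\|f'\|_2$, so $1\le2k\|f'\|_2+\int P^2f^2$.

The harmonic oscillator gives $\Lambda_1=1$. By scaling, $\Lambda_2=4^{1/3}E_*\approx0.9045$, where $E_*\approx0.5698$ is Montgomery's constant [13]. Finally, put
$$
R_n(b)=\frac{T\Lambda_k}{2}\Big(\frac{b^2\gamma^2n}{2T}\Big)^{1/(k+1)} .
$$

### 3.2. Probability of selecting a misspecified model

Let $A_n=\{\mathrm{IC}_n^{(2)}\le\mathrm{IC}_n^{(1)}\}$. We distinguish two configurations.

- The models are *separated* if $g=v$ is the only $g\in\mathcal M_1$ for which $g-v$ vanishes to order at least $k$ at $x^*$.
- They are *linearly nested* if $\mathcal M_2\subset\mathcal M_1$, $p_2<p_1$, and $v_1(x,\theta)=\theta^\top\phi(x)$ with $\phi$ real-analytic.

**Theorem 3.3.** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $\lambda_n\log n\to\infty$. Suppose that (J) holds or that $k\ge2$.*

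*(i) We always have $\log\mathbb P(A_n)\le-(1+o(1))R_n(1/2)$.*

*(ii) If the models are separated, then $\log\mathbb P(A_n)\sim-R_n(1/2)$.*

*(iii) If they are linearly nested, then $\log\mathbb P(A_n)\sim-R_n(1)$.*

*In the remaining case, (C) with $k=1$, we have $-\log\mathbb P(A_n)\asymp\sqrt n$ in both configurations.*

The exponents in (ii) and (iii) do not involve the drifts, the correlation of $w$ and $w'$, or the jumps of $Y$. The jumps of $X$ enter only through $D$, so an arbitrarily small intensity has the full effect.

### 3.3. Optimality and the tuning parameter

In the next theorem either model may be true. We take $\Theta=\Theta_1\times\Theta_2$ and $\delta(x,\theta)=v_2(x,\theta_2)-v_1(x,\theta_1)$, and define $k$, $\gamma$ and $R_n$ from this family. For a selection rule $\hat m$, let
$$\mathcal R_n(\hat m)=\max_{m=1,2}\ \sup_{v\in\mathcal M_m}\mathbb P_v(\hat m\ne m).$$

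**Theorem 3.4.** *Let the hypotheses of Theorem 3.3 hold for this family. Suppose that $\mu=0$ and that $w$ is independent of $(X,w',J,J')$, whose law does not depend on $v$. If $\hat m_n$ minimizes $\mathrm{IC}_n^{(m)}$, then*
$$\log\mathcal R_n(\hat m_n)\sim\log\inf_{\hat m}\mathcal R_n(\hat m)\sim-R_n(1/2).$$
*The infimum may include rules that know the whole paths of $X$ and $J$.*

Thus robustification costs nothing in the exponent, and no rule can avoid the loss of speed caused by covariate jumps.

The condition $\lambda_n\log n\to\infty$ is much stronger than Assumption 2.2. The last theorem shows that $1/\log n$ is the critical scale.

**Theorem 3.5.** *Let Assumptions 2.1, 2.2, 3.1 (J) and 3.2 hold, and let the models be separated. Suppose that $\delta(x_1,\theta^*)>0$ for some $x_1$, and that for all small $r>0$,*
$$\Pi\{(y,x):r\le|y|\le2r,\ |x|\le2r\}\ge r^C.\tag{3.1}$$
*Then*
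$$-\log\mathbb P(A_n)\asymp\big(n\min\{1,\lambda_n\log n\}\big)^{1/(k+1)}.$$

Condition (3.1) holds if $J$ has Gaussian jumps and $J'$ is either independent of $J$ or equal to it.

**Remark 3.6.** Our setting is narrower than that of [8]: the processes are scalar, the coefficients are bounded, and the jumps are compound Poisson. In case (C) with $k=1$ we obtain the speed but not the constant. There, moving continuously to another point costs the same order $\sqrt n$ as confinement.

## 4. Examples

Take $T=1$ and $X=x_0+w'+J'$, where $J'$ is zero or has Gaussian jumps. Assume $\lambda_n\log n\to\infty$ unless stated otherwise.

### 4.1. Trigonometric log-volatility

Let $\mathcal M_2$ consist of the trigonometric polynomials of degree at most $d$ with coefficients in a large ball, and put $p=p_2=2d+1$. Let $\mathcal M_1\supset\mathcal M_2$ be a model of the same kind, of higher degree, and let $v\in\mathcal M_1$ have degree greater than $d$. These models are linearly nested.

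The trigonometric polynomials of degree at most $d$ form the kernel of $\mathcal L=\partial_x\prod_{i=1}^d(\partial_x^2+i^2)$. Hence $\theta\mapsto(\partial_x^iv_2(x,\theta))_{i<p}$ is a linear isomorphism for each $x$. The unique $\theta$ with $\operatorname{ord}(x,\theta)\ge p$ satisfies $\partial_x^p\delta(x,\theta)=-\mathcal Lv(x)$.

- If $J'=0$ and $\mathcal Lv(x_0)\neq0$, then $k=p$ and $\gamma=|\mathcal Lv(x_0)|/p!$.
- The function $\mathcal Lv$ has mean zero, so it has zeros. If $J'\ne0$ and these zeros are simple, then $k=p+1$, and $\gamma$ is the minimum of $|(\mathcal Lv)'|/(p+1)!$ over them.

Assumption 3.2 holds in both cases. So covariate jumps change the speed from $n^{1/(p+1)}$ to $n^{1/(p+2)}$.

For example, let $v(x)=\alpha\cos x$ with $\alpha\neq0$, and let $\sin x_0\ne0$. The probability of choosing constant volatility satisfies
$$
-\log\mathbb P(A_n)\asymp\sqrt n\quad(J'=0),\qquad
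-\log\mathbb P(A_n)\sim\frac{\Lambda_2}{4}(\alpha^2n)^{1/3}\quad(J'\ne0).
$$

### 4.2. Separated models

Let $\mathcal M_1=\{\theta\cos x:1\le\theta\le3\}$, let $v=2\cos x$, and let $\mathcal M_2$ be the constants in $[-4,4]$. Let $J$ and $J'$ be independent and nonzero, with Gaussian jumps.

Then $k=2$, $\gamma=1$ and $(x^*,\theta^*)=(0,2)$. Theorem 3.3 gives $-\log\mathbb P(A_n)\sim\Lambda_2n^{1/3}/4$. For the choice $\lambda_n=n^{-1/4}$, which is allowed in [8], Theorem 3.5 with $x_1=\pi$ gives only the order $n^{1/4}(\log n)^{1/3}$.

## 5. Proofs

Put $z_j=h^{-1/2}\Delta_jw$ and $z_j'=h^{-1/2}\Delta_jw'$. Let $N_j$ be the event that $(J,J')$ does not jump in $(t_{j-1},t_j]$. By the Burkholder inequality, on $N_j$,
$$
y_j=\sigma(X_{t_{j-1}})z_j+O_L(\sqrt h),\qquad\Delta_jX=\sqrt h\,a(X_{t_{j-1}})z_j'+O_L(h).\tag{5.1}
$$
Here $O_L(c_n)$ denotes a term whose conditional $L^p$ norm on $N_j$ is $O(c_n)$ for every $p<\infty$.

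### 5.1. Proof of Theorem 3.3

#### 5.1.1. Upper bounds

For later use, we assume only Assumption 2.2 on $\lambda_n$ at first. Fix $b\in[1/2,1)$ and $\theta\in\bar\Theta$. With $x=X_{t_{j-1}}$ and $\delta_j=\delta(x,\theta)$, define
$$
\xi(y)=\frac{b}{2(1-b)}\Big\{\rho\big(y,v(x)+\delta_j\big)-\rho\big(y,v(x)+(2b-1)\delta_j\big)\Big\},\qquad\xi_j=\xi(y_j),
$$
$$
G(\delta)=1-\Big\{e^{b\delta}-\frac{b}{1-b}\sinh((1-b)\delta)\Big\}^{-1/2}.
$$
The expression in the last braces is at least $\cosh(b\delta)$ for $\delta>0$, and at least $e^{b\delta}-b\delta$ for $\delta<0$. Hence $G(\delta)>0$ for $\delta\ne0$. Also $G(\delta)\sim b^2\delta^2/4$ as $\delta\to0$.

By (2.1), $|\xi_j|\le C/\lambda$. Set
$$s=\min(1,c_0\lambda\log n),\qquad\varepsilon=(h/s)^{1/(2k+2)},\qquad\omega=\sqrt h/\varepsilon,$$
with $c_0$ so small that $e^{s|\xi_j|}\le n^{1/(4k+4)}$. Eventually $s\ge n^{-1/2}$. Therefore $\varepsilon\to0$, $\omega^2=s\varepsilon^{2k}\to0$, and $hn^{1/(4k+4)}=o(\omega^2)$.

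Call $\Psi\in C^2(\mathbb R)$ *$L$-admissible* if $L^{-1}\le\Psi\le L$, $\varepsilon|\Psi'|+\varepsilon^2|\Psi''|\le L$, and $\Psi''$ is $L\varepsilon^{-3}$-Lipschitz.

**Lemma 5.1.** *For fixed $L$, uniformly in $j$, $\theta$ and $L$-admissible $\Psi$,*
$$
\mathbb E^{j-1}\big[e^{s\xi_j}\Psi(X_{t_j})\big]\le\{1-(1+o(1))sG(\delta_j)\}\Psi(x)+\tfrac h2a(x)^2\Psi''(x)+o(\omega^2),
$$
*with deterministic error terms.*

*Proof.* Write $\delta=\delta_j$, $F=e^\xi-1$ and $y^0=\sigma(x)z_j$. All expectations and norms are conditional on $\mathcal F_{t_{j-1}}$.

If $\rho$ is replaced by $\rho_0$, then $\xi(y^0)=(m z_j^2-b\delta)/2$, where
$$m=be^{-b\delta}\sinh((1-b)\delta)/(1-b)<1/2,$$
and so $\mathbb EF(y^0)=-G(\delta)$. For $\rho$ itself, (2.2) gives $\xi(y)\le C+0.3\,y^2/\sigma(x)^2$ for large $n$. As a function of $\delta$, $\mathbb EF(y^0)$ vanishes at $0$ together with its derivative, by (2.3). Its second derivative tends to $-G''$ uniformly, by (2.1), (2.2) and dominated convergence. Thus
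$$\mathbb EF(y^0)=-(1+o(1))G(\delta).$$
Moreover, $\mathbb E[F(y^0)z_j']=0$ because $F$ is even.

Let $\Gamma$ be the part of $N_j$ on which $|X_t-x|\le h^{1/4}$ throughout the step. Then $\mathbb P(N_j^c)=O(h)$, and $\mathbb P(N_j\setminus\Gamma)$ is smaller than any power of $h$.

On $\Gamma$, $y_j$ agrees up to $O(\sqrt h)$ with the terminal value of a continuous martingale whose bracket is at most $(1+o(1))\sigma(x)^2$. Hence $e^{\xi_j}1_\Gamma$ is bounded in $L^{3/2}$. By (2.1), (5.1) and Hölder's inequality,
$$\|F(y^0)\|_{4/3}\le C|\delta|,\qquad\|(F(y_j)-F(y^0))1_\Gamma\|_{4/3}\le C|\delta|\sqrt h.$$
On $\Gamma$ we also have $\Psi(X_{t_j})=\Psi(x)+\sqrt h\,a(x)\Psi'(x)z_j'+O_L(\omega^2)$. Since $N_j$ is independent of $(z_j,z_j')$, it follows that
$$
\mathbb E[F(y_j)\Psi(X_{t_j});\Gamma]=-(1+o(1))G(\delta)\Psi(x)+O\big(|\delta|(\sqrt h+\omega^2)\big).
$$
The last term is $o(\delta^2+\omega^2)$, because $\sqrt h+\omega^2=o(\omega)$. Note that $\delta^2\le CG(\delta)$.

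Itô's formula and admissibility give
$$\mathbb E\Psi(X_{t_j})=\Psi(x)+\tfrac h2a(x)^2\Psi''(x)+O(h/\varepsilon+\omega^3),$$
where the jumps contribute $O(h)$ because $\Psi$ is bounded. To conclude, use $e^{s\xi_j}\le1+sF(y_j)$ on $\Gamma$ and $e^{s\xi_j}\le n^{1/(4k+4)}$ on $\Gamma^c$. ∎

Take $b=1/2$ in general, and any $b\in[1/2,1)$ in the linearly nested case. Then $v+(2b-1)\delta(\cdot,\theta)\in\mathcal M_1$, by convexity in the latter case. So on $A_n$ there is $\theta$ with $\sum_j\xi_j\ge-C\log n$. This sum is $Cn/\lambda$-Lipschitz in $\theta$. A net of mesh $n^{-2}$ therefore gives
$$\mathbb P(A_n)\le n^C\sup_\theta\mathbb P\Big(\sum_j\xi_j\ge-C\log n\Big).\tag{5.2}$$

Fix a small $\eta>0$, and take $\mathcal E,M,D_r,\Psi$ from Lemma A.1 with $\kappa=b^2/2$. The properties of $G$ give, uniformly for bounded $\delta$,
$$(1+o(1))sG(\delta)\ge\tfrac12\omega^2\{\min(M,\kappa\delta^2\varepsilon^{-2k})-o(1)\}.$$
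By Lemmas 5.1 and A.1, whenever $X_{t_{j-1}}\in D_r$,
$$\mathbb E^{j-1}[e^{s\xi_j}\Psi(X_{t_j})]\le\Psi(X_{t_{j-1}})\exp\{-\tfrac12\omega^2(\mathcal E-\eta-o(1))\}.$$
We have $n\omega^2\mathcal E/2=s^{1/(k+1)}R_n(b)$. Iteration and Markov's inequality yield
$$
\mathbb P\Big(\sum_j\xi_j\ge-C\log n,\ X_{t_j}\in D_r\text{ for all }j\Big)
\le n^C\exp\{-(1-\eta/\mathcal E-o(1))s^{1/(k+1)}R_n(b)\}.\tag{5.3}
$$
Under (J), $D_r=\mathbb R$. Since $\eta$ is arbitrary,
$$\log\mathbb P(A_n)\le-(1+o(1))s^{1/(k+1)}R_n(b).\tag{5.4}$$

Now let $\lambda\log n\to\infty$, so that eventually $s=1$. Under (C), it remains to treat paths that leave $D_r=[x_0-r,x_0+r]$.

As $k<\infty$, no $\delta(\cdot,\theta)$ vanishes identically on either half of $D_r$. By compactness, each half contains an interval of length $c$ on which $|\delta(\cdot,\theta)|\ge c$, with $c$ independent of $\theta$. A path leaving $D_r$ crosses one of these intervals.

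By the exponential martingale inequality, outside an event of probability $n^Ce^{-c\sqrt n}$, every such crossing takes time at least $n^{-1/2}$. It then forces $\sum_j\delta_j^2\ge c\sqrt n$. On the other hand, Lemma 5.1 with $\Psi=1$ gives
$$\mathbb E\exp\sum_j(\xi_j+c\delta_j^2)\le e^{o(\sqrt n)}.$$
So these paths contribute at most $n^Ce^{-c\sqrt n}$ to (5.2). This is negligible if $k\ge2$, and it gives the asserted order if $k=1$. Letting $b\uparrow1$ in the nested case completes the upper bounds.

#### 5.1.2. A change of measure

Fix $\eta>0$. There are a smooth positive probability density $\nu$ and a monic polynomial $P$ of degree $k$ with the following properties, where $\|\cdot\|$ is the norm of $L^2(\nu)$:

- $\beta=\nu'/(2\nu)$ is bounded and tends to $\mp1$ at $\pm\infty$;
- $\|\beta\|^2+\|P\|^2\le\Lambda_k+\eta$;
- $P$ is orthogonal to all polynomials of lower degree, and has no $u^{k-1}$ term.

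To obtain them, take a near-minimizer $f$ for $\Lambda_k$, and let $\nu$ be proportional to $f^2+c\operatorname{sech}^2$ with $c$ small. Let $P$ be the monic orthogonal polynomial of $\nu$, which minimizes $\|P\|$. Then translate the variable.

Let $\varepsilon$ now be any sequence with $cn^{-1/4}\le\varepsilon\le n^{-c}$. Put $\omega=\sqrt h/\varepsilon$, $B_n=n\varepsilon^{2k}$ and $a_*=a(x^*)$. Let $P_*=\pm\gamma P$, with the sign of $\partial_x^k\delta(x^*,\theta^*)$.

By Assumption 3.2, there are $\theta_n=\theta^*+O(\varepsilon^2)$ such that
$$\varepsilon^{-k}\delta(x^*+a_*\varepsilon u,\theta_n)\to P_*(u)\tag{5.5}$$
locally uniformly, the left side being bounded in modulus by $C(1+|u|^k)$. Indeed, the Taylor coefficients of orders up to $k-2$ can be prescribed, and that of order $k-1$ is then $O(\varepsilon)$.

Fix $\tau\in[0,1]$ and integers $n'\le n$ with $n'\sim n$. Write $\sum'$ for the sum over $2\le j\le n'$, and put
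$$
g_n=v_2(\cdot,\theta_n),\quad\delta_j=\delta(X_{t_{j-1}},\theta_n),\quad f_j=\tau\delta_j1_{\{|\delta_j|\le\sqrt\varepsilon\}},\quad U_j=\frac{X_{t_j}-x^*}{a_*\varepsilon}.
$$
The event $\Omega_1=\{|X_h-x^*|\le\varepsilon\}$ has probability at least $n^{-C}$. To see this, note that the continuous part of $\Delta_1X$ exceeds $\varepsilon/2$ in modulus with probability at most $Ce^{-c\sqrt n}$. Under (C) we have $x^*=x_0$. Under (J) a suitable single jump has probability at least $ch\varepsilon$.

Define $\mathbb Q=\mathbb Q_n$ by
$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{1_{\Omega_1}}{\mathbb P(\Omega_1)}\prod_{j=2}^{n'}L_j,\qquad
L_j\propto1_{N_j}\exp\Big\{\tfrac12(1-e^{-f_j})z_j^2+\omega\beta(U_{j-1})z_j'\Big\},
$$
normalized by $\mathbb E^{j-1}L_j=1$. Under $\mathbb Q$, given the past, $(z_j,z_j')$ is Gaussian. The variable $z_j$ has variance $e^{f_j}$ and mean $O(\omega)$. The variable $z'_j$ has variance $1+o(1)$ and mean $(1+o(1))\omega\beta(U_{j-1})$.

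Since $\mathbb E^{j-1}L_j^2\le C$, the estimates (5.1) persist under $\mathbb Q$, and $\mathbb E_{\mathbb Q}^{j-1}e^{cy_j^2}\le C$.

**Lemma 5.2.** *For every $p\ge1$, $n^{-1}\sum'\mathbb E_{\mathbb Q}|U_{j-1}|^p$ is bounded. For continuous $\varphi$ of polynomial growth, $n^{-1}\sum'\varphi(U_{j-1})\to\int\varphi\nu$ in $\mathbb Q$-probability. If events $E_n$ satisfy $\mathbb Q(E_n)\to1$, then*
$$\log\mathbb P(E_n)\ge-(1+o(1))\Big\{\frac{\tau^2B_n}4\|P_*\|^2+\frac{n\omega^2}2\|\beta\|^2\Big\}.\tag{5.6}$$

*Proof.* Put $\alpha_j=a(X_{t_{j-1}})/a_*$. By (5.1), $U_j-U_{j-1}$ has conditional mean $\omega^2\{\alpha_j\beta(U_{j-1})+o(1)\}$ and second moment $\omega^2\{\alpha_j^2+o(1)\}$. Its $p$-th absolute moment is $O(\omega^p)$. Hence, for integers $p\ge1$,
$$\mathbb E^{j-1}_{\mathbb Q}[U_j^{2p}-U_{j-1}^{2p}]\le\omega^2(C-c|U_{j-1}|^{2p-1}).$$
Summing and using $n\omega^2\to\infty$ proves the moment bound.

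For $\varphi\in C_c^\infty$, the increment of $\varphi(U_j)$ has conditional mean $\omega^2\{(\varphi''/2+\beta\varphi')(U_{j-1})+o(1)\}$ and variance $O(\omega^2)$. Summing and dividing by $n\omega^2$ gives
$$n^{-1}\textstyle\sum'(\varphi''/2+\beta\varphi')(U_{j-1})\to0$$
in probability. The empirical measures are tight, and any limit point $\tilde\nu$ satisfies $(\tilde\nu'/2-\beta\tilde\nu)'=0$ in the sense of distributions. The solutions are $\nu(u)\{c_1+c_2\int_0^u\nu^{-1}\}$, and only $\nu$ is a probability density. With the moment bound, this proves the second claim.

The moment bound also gives $\max_{1\le j\le n'}|U_j|=o_{\mathbb Q}(n^c)$ for every $c>0$. By (5.5), with probability tending to one,
$$|\delta_j|\le\sqrt\varepsilon\quad\text{and}\quad f_j=\tau\delta_j\qquad(2\le j\le n').\tag{5.7}$$

Under $\mathbb P$, the covariance matrix of $(z_j^2/2,z_j')$ is $\operatorname{diag}(1/2,1)$. Expanding its cumulant function shows that, under $\mathbb Q$, $\log L_j$ has conditional mean
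$$f_j^2/4+\omega^2\beta(U_{j-1})^2/2+o(f_j^2+\omega^2)$$
and conditional variance $O(f_j^2+\omega^2)$. Thus $\log(d\mathbb Q/d\mathbb P)$ is $1+o_{\mathbb Q}(1)$ times the expression in braces in (5.6). Finally, $\mathbb P(E_n)\ge\mathbb E_{\mathbb Q}[(d\mathbb Q/d\mathbb P)^{-1};E_n]$. ∎

Put $\bar v_j=v(X_{t_{j-1}})+f_j$. For $g\in\mathcal M_1\cup\mathcal M_2$, let $d_j=g(X_{t_{j-1}})-\bar v_j$ and
$$
Z(g)=\textstyle\sum'\{\rho(y_j,\bar v_j+d_j)-\rho(y_j,\bar v_j)\},\qquad K(g)=\sum'\ell(d_j),\qquad\ell(d)=\tfrac12(d+e^{-d}-1).
$$
Note that $\ell(d)\asymp d^2$ for bounded $d$, and $\ell(d)\sim d^2/4$ as $d\to0$.

**Lemma 5.3.** *The following hold under $\mathbb Q$.*

*(a) For each $\eta'>0$ there is $C$ such that, with probability tending to one, $|Z(g)+K(g)|\le\eta'K(g)+C\log n$ for all $g$.*

*(b) $K(g_n)/B_n\to(1-\tau)^2\|P_*\|^2/4$ in probability.*

*(c) If the models are separated, then $\inf_{g\in\mathcal M_1}K(g)/B_n\ge\tau^2\|P_*\|^2/4-o_{\mathbb Q}(1)$. For each $c>0$, the infimum over $g\in\mathcal M_1$ with $\|g-v\|_\infty\ge c$ tends to infinity in probability.*

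*Proof.* (a) If $y_j$ were conditionally $N(0,e^{\bar v_j})$, the $j$-th summand of $Z(g)$ would have mean $-(1+o(1))\ell(d_j)$, by (2.2) and (2.3).

The remainder in (5.1) changes this mean by $O(|d_j|\sqrt h)$. Since $\rho$ is even in $y$, the mean of $z_j$ changes it by $O(|d_j|\omega^2)$, and $\omega^2\le C\sqrt h$. These changes sum to $O(K(g)^{1/2})$.

The summand is bounded in modulus by $C|d_j|(1+y_j^2)$. So its centred version has conditional moment generating function at most $\exp(Ct^2d_j^2)$ for small $|t|$. For small fixed $t>0$ and any $L$, the martingale part of $Z(g)$ is therefore at most $CtK(g)+t^{-1}L\log n$ in modulus, outside an event of probability $2n^{-L}$. A net of mesh $n^{-2}$ in the parameters, with (2.1), proves (a).

(b) This follows from (5.5), (5.7) and Lemma 5.2.

(c) On the event (5.7), $K(g)/B_n$ is the integral of
$$\varepsilon^{-2k}\,\ell\big((g-v-\tau\delta(\cdot,\theta_n))(x^*+a_*\varepsilon u)\big)$$
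against $n^{-1}\sum'$ of the point masses at $U_{j-1}$. It suffices to consider deterministic measures converging weakly to $\nu$, and an arbitrary sequence of functions $g\in\mathcal M_1$.

The function $\varepsilon^{-k}(g-v)(x^*+a_*\varepsilon u)$ differs from its Taylor polynomial of degree $k$ by $o(1)$, locally uniformly. Pass to a subsequence along which the parameter of $g$ converges, and this polynomial either converges or has norm tending to infinity.

In the second case, a further subsequence diverges uniformly on some interval, so $K(g)/B_n\to\infty$.

In the first case, the limit of $g-v$ vanishes to order at least $k$ at $x^*$. By separation, $g\to v$ uniformly, together with its derivatives. The limiting polynomial $P_0$ therefore has degree less than $k$. By orthogonality,
$$\liminf K(g)/B_n\ge\|P_0-\tau P_*\|^2/4\ge\tau^2\|P_*\|^2/4.$$
Both assertions follow. ∎

#### 5.1.3. Lower bounds

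Take $n'=n$, $\tau=b$ and
$$\varepsilon^{2k+2}=2h/(b^2\gamma^2).\tag{5.8}$$
Then $b^2\gamma^2B_n/4=n\omega^2/2=R_n(b)/\Lambda_k$. So the expression in braces in (5.6) is at most $(1+\eta/\Lambda_k)R_n(b)$. It remains to show that $\mathbb Q(A_n)\to1$. The term $j=1$ changes any difference of values of $\mathbb H_n$ by $O(1/\lambda)$.

*Separated models.* Take $b\in(1/2,1)$. By Lemma 5.3,
$$Z(g_n)-\sup_{\mathcal M_1}Z\ge B_n\{(2b-1)\|P_*\|^2/4-o_{\mathbb Q}(1)\}.$$
This dominates $\log n+1/\lambda$, so $\mathbb Q(A_n)\to1$. Let $\eta\downarrow0$ and $b\downarrow1/2$. This argument needs only that $\lambda\log n$ is bounded away from zero.

*Linearly nested models.* Take $b=1$. On (5.7), $Z(g_n)=0$ and $d_j=(g-g_n)(X_{t_{j-1}})$.

By analyticity, the span of the components of $\phi$ has a basis with distinct finite orders of vanishing $r_i$ at $x^*$. Rescale this basis so that, as functions of $u=(x-x^*)/(a_*\varepsilon)$, its elements converge to $u^{r_i}$ and are bounded by $C|u|^{r_i}$. Let $\Phi_j$ be the vector of their values at $U_{j-1}$.

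Then $d_j=n^{-1/2}\alpha^\top\Phi_j$ for some $\alpha=\alpha(g)$. By Lemma 5.2, $n^{-1}\sum'\Phi_j\Phi_j^\top$ converges to a positive definite matrix $\Sigma$. By Lemma 5.3(a), with probability tending to one, $Z(g)\ge0$ implies $|\alpha|^2\le C\log n$.

The variables $\partial\rho(y_j,\bar v_j)$ and $\partial^2\rho(y_j,\bar v_j)$ have conditional means $O(\sqrt h)$ and $-1/2+o(1)$, and bounded conditional variances. Taylor's formula and (2.1) give, uniformly for $|\alpha|^2\le C\log n$,
$$Z(g)=\alpha^\top O_{\mathbb Q}(1)-\tfrac14\alpha^\top(\Sigma+o_{\mathbb Q}(1))\alpha+o_{\mathbb Q}(1).$$
Hence
$$\max_{\mathcal M_1}\mathbb H_n-\max_{\mathcal M_2}\mathbb H_n\le O_{\mathbb Q}(1)+C/\lambda=o_{\mathbb Q}(\log n).$$
Since $p_2<p_1$, we get $\mathbb Q(A_n)\to1$. Let $\eta\downarrow0$.

Both lower bounds also hold under (C) with $k=1$, where $R_n(b)\asymp\sqrt n$. ∎

### 5.2. Proof of Theorem 3.4

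The estimates of Section 5.1.1 are uniform in $v\in\mathcal M_1\cup\mathcal M_2$. Lemma A.1 applies to the enlarged family and depends only on $\delta^2$. This gives $\log\mathcal R_n(\hat m_n)\le-(1+o(1))R_n(1/2)$.

For the lower bound, choose $\varepsilon$ by (5.8) with $b=1/2$, and choose $\theta_n=(\theta_{1,n},\theta_{2,n})$ by (5.5). Given $X$ and $J$, the variables $\Delta_jY-\Delta_jJ$ are independent centred Gaussians. Under $v=v_m(\cdot,\theta_{m,n})$ their variances are
$$V_{m,j}=\int_{t_{j-1}}^{t_j}e^{v_m(X_t,\theta_{m,n})}dt.$$
Let $\mathsf p_1,\mathsf p_2$ be the two conditional joint densities, and put $\bar\delta_j=\log(V_{2,j}/V_{1,j})$. Then
$$\int\sqrt{\mathsf p_1\mathsf p_2}=\prod_j\cosh(\bar\delta_j/2)^{-1/2}\ge\exp\Big(-\frac1{16}\sum_j\bar\delta_j^2\Big).$$

Under the density proportional to $\sqrt{\mathsf p_1\mathsf p_2}$, the variable $\log(\mathsf p_2/\mathsf p_1)$ has mean $\sum_j\{\tanh(\bar\delta_j/2)-\bar\delta_j/2\}$ and variance $O(\sum_j\bar\delta_j^2)$. Write $\min(\mathsf p_1,\mathsf p_2)=\sqrt{\mathsf p_1\mathsf p_2}\,e^{-|\log(\mathsf p_2/\mathsf p_1)|/2}$ and apply Jensen's inequality. For any rule, the sum of the two conditional error probabilities is at least
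$$
\int\min(\mathsf p_1,\mathsf p_2)\ge\exp\Big\{-\frac1{16}\sum_j\bar\delta_j^2-C\sum_j|\bar\delta_j|^3-C\Big(\sum_j\bar\delta_j^2\Big)^{1/2}\Big\}.\tag{5.9}
$$

Use $\mathbb Q$ with $\tau=0$ and $n'=n$. The number $\bar\delta_1$ is bounded, and $|\bar\delta_j-\delta_j|$ is at most $C$ times the oscillation of $X$ on the $j$-th step. So $\sum'(\bar\delta_j-\delta_j)^2=O_{\mathbb Q}(1)$. By (5.5), (5.7) and Lemma 5.2, the exponent in (5.9) is $-(1+o_{\mathbb Q}(1))B_n\|P_*\|^2/16$.

Take expectations in (5.9) and apply (5.6). This gives
$$\log\inf_{\hat m}\mathcal R_n(\hat m)\ge-(1+o(1))\Big\{\frac{B_n\|P_*\|^2}{16}+\frac{n\omega^2\|\beta\|^2}{2}\Big\}.$$
The expression in braces is at most $(1+\eta/\Lambda_k)R_n(1/2)$, and $\eta$ is arbitrary. ∎

### 5.3. Proof of Theorem 3.5

The upper bound on $\mathbb P(A_n)$ is (5.4) with $b=1/2$. Along indices with $\lambda\log n\ge1$, the lower bound was proved in Section 5.1.3. So assume that $s:=\lambda\log n\le1$, and put
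$$\varepsilon=(h/s)^{1/(2k+2)},\qquad N=\lceil L\lambda B_n\rceil,\qquad n'=n-N-1,\qquad r=\sqrt{h/\lambda},$$
where $L$ will be chosen below. Then $\lambda B_n=T/(\varepsilon^2\log n)\to\infty$ and $N=o(n)$. Since $\varepsilon^{-2}\le(s/h)^{1/2}$, we also have $Nr=O((\log n)^{-1/2})$.

Use $\mathbb Q$ with $\tau=0$, and put $d_*=\delta(x_1,\theta^*)>0$. By Lemmas 5.2 and 5.3, there are $C_1$ independent of $L$, numbers $M_n\to\infty$, and events $E_n\in\mathcal F_{t_{n'}}$ with $\mathbb P(E_n)\ge\exp(-C\varepsilon^{-2})$, on which $|X_{t_{n'}}-x^*|\le1$ and
$$
Z(g_n)-Z(g)\ge\begin{cases}-C_1B_n,&g\in\mathcal M_1,\\ M_nB_n,&g\in\mathcal M_1,\ \|g-v\|_\infty\ge d_*/2.\end{cases}\tag{5.10}
$$

Require next that $|X_{t_{n'+1}}-x_1|\le\varepsilon$. As for $\Omega_1$, this has conditional probability at least $n^{-C}$.

On each of the last $N$ steps, require exactly one jump, lying in the set in (3.1). Require also that the continuous parts of $\Delta_jX$ and $\Delta_jY$ be at most $r/2$ in modulus. The Wiener processes remain Wiener processes after conditioning on the jumps. So, by Chebyshev's inequality, the second requirement fails with conditional probability $O(h/r^2)=O(\lambda)$. Each step thus has conditional probability at least $n^{-C}$. The whole event has probability at least
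$$\exp\{-C\varepsilon^{-2}-C(N+1)\log n\}\ge\exp\{-C'(ns)^{1/(k+1)}\}.$$

We show that $A_n$ occurs on this event. On the last $N$ steps, $X_{t_{j-1}}=x_1+o(1)$ and $1/4\le\lambda y_j^2\le25/4$. Also $\lambda\rho(y,l)=\exp(-\lambda y^2e^{-l}/2)+O(\lambda)$.

If $\|g-v\|_\infty\le d_*/2$, each of these steps therefore contributes at least $c_1/\lambda$ to $\mathbb H_n(g_n)-\mathbb H_n(g)$, with $c_1>0$ independent of $L$. Choose $L=(C_1+1)/c_1$. The total gain then exceeds the loss in (5.10) by at least $B_n$.

For all other $g\in\mathcal M_1$, these steps contribute $O(N/\lambda)=O(B_n)$, which is dominated by $M_nB_n$.

Steps $1$ and $n'+1$ and the penalties contribute $O(1/\lambda+\log n)=o(B_n)$. Hence $A_n$ occurs for large $n$. ∎

## Appendix A. Auxiliary results

The proof below uses two standard tools, IMS localization [4] and Agmon's weighted estimate [1]. Put $D_r=\{x:\operatorname{dist}(x,D)\le r\}$.

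**Lemma A.1.** *Let Assumptions 2.1 and 3.1 hold, with $1\le k<\infty$. Let $\kappa>0$, $\mathcal E=\Lambda_k(\kappa\gamma^2)^{1/(k+1)}$ and $0<\eta<\mathcal E$. There are $M,r,L>0$ such that, for all small $\varepsilon$ and all $\theta\in\bar\Theta$, some $L$-admissible $\Psi$ satisfies*
$$-\varepsilon^2a^2\Psi''+\min\{M,\kappa\varepsilon^{-2k}\delta(\cdot,\theta)^2\}\Psi\ge(\mathcal E-\eta)\Psi\quad\text{on }D_r.$$

*Proof.* Take $r=1/M$, and put $A(u)=a(\varepsilon u)$,
$$
V(u)=\kappa\varepsilon^{-2k}\delta(\varepsilon u,\theta)^2+\varepsilon^{-1}\operatorname{dist}(\varepsilon u,D_r),\qquad
W(u)=\min\Big\{M,\ \inf_{u'}\big(V(u')+M|u-u'|\big)\Big\}.
$$
Then $W$ is $M$-Lipschitz and $0\le W\le\min(M,V)$. Let
$$\mathfrak q(f)=\int(f'^2+WA^{-2}f^2),\qquad\|f\|_A^2=\int A^{-2}f^2.$$

*Step 1.* We claim that for some $M$, all $\varepsilon\le1/M$ and all $\theta$,
$$\mathfrak q(f)\ge(\mathcal E-\eta/2)\|f\|_A^2,\qquad f\in H^1(\mathbb R).\tag{A.1}$$
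Take smooth $\chi_i$ with $\sum_i\chi_i^2=1$, supported in intervals of a fixed large length, so that $A^2\sum_i\chi_i'^2\le\eta/4$. We have
$$\mathfrak q(f)=\sum_i\mathfrak q(\chi_if)-\int\sum_i\chi_i'^2f^2.$$

Suppose (A.1) fails for every integer $M$. We then obtain $\varepsilon_M\to0$, parameters $\theta_M$, and functions $f_M$ supported in intervals of that length, with $\|f_M\|_A=1$ and $\mathfrak q(f_M)\le\mathcal E-\eta/4$. Translate the centre $u_M$ of each interval to $0$, and put $x_M=\varepsilon_Mu_M$. Along a subsequence, $f_M\to f\neq0$ uniformly and weakly in $H^1$.

By Taylor's formula, $\varepsilon_M^{-k}\delta(x_M+\varepsilon_Mu,\theta_M)=P_M(u)+o(1)$ locally uniformly, where $\deg P_M\le k$.

Suppose that either the coefficients of $P_M$ or $\operatorname{dist}(x_M,D_r)/\varepsilon_M$ were unbounded. Along a subsequence, $V$ would tend to infinity locally uniformly off a finite set. Then $W\to\infty$ almost everywhere, contradicting Fatou's lemma.

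So both are bounded, and $\partial_x^i\delta(x_M,\theta_M)\to0$ for $i<k$. By Assumption 3.1, after shifting by periods if necessary, we may assume that $(x_M,\theta_M)\to(x,\theta)\in D\times\bar\Theta$ and $P_M\to P_\infty$. Then $\operatorname{ord}(x,\theta)=k$, and the leading coefficient $c_k$ of $P_\infty$ satisfies $a(x)^k|c_k|\ge\gamma$.

Since $\liminf W\ge\kappa P_\infty^2$, lower semicontinuity gives
$$\int\{a(x)^2f'^2+\kappa P_\infty^2f^2\}\le(\mathcal E-\eta/4)\int f^2.$$
By scaling, the left side is at least $\Lambda_k(\kappa c_k^2a(x)^{2k})^{1/(k+1)}\int f^2\ge\mathcal E\int f^2$. This contradiction proves (A.1).

*Step 2.* Put $\mathcal E'=\mathcal E-\eta$ and $\mathfrak q'(f)=\mathfrak q(f)-\mathcal E'\|f\|_A^2$. By (A.1), $\mathfrak q'(f)\ge c\|f\|_{H^1}^2$, uniformly in $\varepsilon$ and $\theta$. For $i\in\mathbb Z$, let $\psi_i\in H^1$ solve
$$-A^2\psi_i''+(W-\mathcal E')\psi_i=(1-|u-i|)_+.$$
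Testing with the negative part of $\psi_i$ shows that $\psi_i\ge0$. Testing with $e^{2\varphi}\psi_i$, where $\varphi=\min(c'|u-i|,N)$, gives
$$\mathfrak q'(e^\varphi\psi_i)=\int A^{-2}e^{2\varphi}\psi_i\,(1-|u-i|)_++\int\varphi'^2e^{2\varphi}\psi_i^2.$$
For small $c'>0$ this yields $\|e^\varphi\psi_i\|_{H^1}\le C$, uniformly in $N$. Hence $\psi_i(u)\le Ce^{-c'|u-i|}$.

The function $\psi=1/\mathcal E'+\sum_i\psi_i$ therefore lies between two positive constants. Since $\sum_i(1-|u-i|)_+=1$, it satisfies
$$-A^2\psi''+W\psi=\mathcal E'\psi+W/\mathcal E'\ge\mathcal E'\psi.$$
This equation bounds $\psi''$, and hence $\psi'$. It then shows that $\psi''$ is Lipschitz, uniformly in $\varepsilon$ and $\theta$. So $\Psi(x)=\psi(x/\varepsilon)$ is $L$-admissible for some fixed $L$. Finally, $W(x/\varepsilon)\le\min\{M,\kappa\varepsilon^{-2k}\delta(x,\theta)^2\}$ for $x\in D_r$, which gives the required inequality. ∎
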